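# Polylogarithmic Dependence on the Reward Scale in Online RLHF via Comparison Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Reinforcement Learning from Human Feedback (RLHF) learns from pairwise comparisons, which become almost deterministic when the reward scale $R$ is large. Chen et al. (2025) obtained a sample complexity proportional to $R^8$, but their proof needs a burn-in that is exponential in $R$, and later bounds retain an exponential term. We show that the dependence on $R$ can be polylogarithmic. For $d$-dimensional linear rewards, we give a polynomial-time algorithm whose win rate is within $\epsilon$ of optimal against every opponent after
$$O\Big(\frac{d^2\log(d/\epsilon)}{\epsilon^2}+\frac{d^2\log^2(dR/\epsilon)}{\epsilon}\Big)$$
comparisons. The leading term does not involve $R$, and $\Omega(d^2/\epsilon^2+d\log(R)/\epsilon)$ comparisons are necessary. The first stage of the algorithm is also $\epsilon$-optimal in expected reward after $\tilde O(d^2/\epsilon^2)$ comparisons whenever the per-prompt reward range has a bounded second moment. Without that condition it needs $\tilde O(d^2/\epsilon^2+dR/\epsilon)$ comparisons, which is optimal up to logarithms.

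## 1 Introduction

RLHF trains a language model from judgments about which of two responses is better (Christiano et al., 2017). In its online form the learner chooses the responses to be judged. Judgments are expensive, so the main theoretical question is how few of them a good exploration strategy needs.

Optimistic algorithms answer this question when rewards are small (Xie et al., 2024; Cen et al., 2024). For Bradley–Terry rewards of scale $R$, however, their bounds carry a factor $\exp(\Theta(R))$. Chen et al. (2025) addressed this with SE-POPO. Their main theorem gives an $\epsilon$-optimal policy from $\tilde O(dR^8\log|\mathcal R|/\epsilon^2)$ comparisons, for a class $\mathcal R$ of $d$-dimensional linear rewards. The last step in the proof of their Theorem 3.4 requires each interval of the algorithm to have length of order $d\exp(2R)\log|\mathcal R|/R$. Zhang et al. (2026) and Ben Yahmed et al. (2026) have since obtained much better leading terms, but they also keep an exponential term.

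Even polynomial dependence is unsatisfactory for the questions that motivated this line of work, those with objectively correct answers. As judgments become more reliable, $R$ grows and the bounds get worse. We therefore ask:

> **Can online RLHF learn at the optimal rate while depending only polylogarithmically on the reward scale?**

For win rates the answer is yes. For expected reward it is yes under a moment condition, and no in general. Our contributions are as follows.

- We introduce the *comparison ladder*, a set of $O(d\log(RN))$ pairs of responses, where $N$ is the number of comparisons. If a reward model predicts these pairs well, its greedy response is nearly optimal.
- We build on it the subroutine *Ladder Preference Optimization* (LPO). LPO bounds the clipped second moment of the reward gap by $\tilde O(d^2/N)$, with only logarithms of $R$.
- We add a refitting stage to obtain *Shortlist-Refitted LPO* (SR-LPO), whose leading term is free of $R$. We also prove lower bounds and extend the polylogarithmic guarantee to general reward classes.

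The table compares sample complexities for the full linear class, omitting logarithms of $d$ and $1/\epsilon$. Logarithms of $R$ are shown only in the last two rows. The 2026 results are converted from regret bounds. Related work is discussed in Appendix A.

| Result | Criterion | Comparisons |
|---|---|---|
| Chen et al. (2025) | reward | $d^2R^8/\epsilon^2+d^2\exp(2R)$ |
| Zhang et al. (2026) | reward | $d^2R/\epsilon^2+d^2R^2\exp(4R)/\epsilon$ |
| Ben Yahmed et al. (2026), one prompt | reward | $d^2/\epsilon^2+d^3\exp(2R)/\epsilon$ |
| **LPO**, and our lower bound | reward | $d^2/\epsilon^2+dR/\epsilon$ |
| **SR-LPO** | win rate | $d^2/\epsilon^2+d^2\log^2(R)/\epsilon$ |
| Our lower bound | win rate | $d^2/\epsilon^2+d\log(R)/\epsilon$ |

## 2 RLHF Preliminaries

Prompts $x$ are drawn from an unknown distribution $\rho$, and responses lie in a finite set $\mathcal Y$. A policy $\pi$ maps prompts to distributions over responses. Let $\sigma(t)=1/(1+\exp(-t))$.

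**Assumption 2.1 (Bradley–Terry model).** There is a reward $r^\star$ such that $\mathbb P^\star(y\succ y'\mid x)=\sigma(r^\star(x,y)-r^\star(x,y'))$.

**Assumption 2.2 (Linear reward).** We have $r^\star(x,y)=\langle\theta^\star,\phi(x,y)\rangle$, where $\phi$ is known, $\|\phi\|_2\le1$, and $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le R\}$ for a known $R\ge1$.

These conditions hold in the setting of Chen et al. with $R=R_{\max}$. We need no reference policy and no bound on a KL divergence to it.

**Performance metrics.** Let $y^\star$ be an optimal response to $x$, and let $\Delta(x,y)=r^\star(x,y^\star)-r^\star(x,y)\in[0,2R]$. Write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$. Define $\mathrm{SubOpt}(\pi)=\mathbb E_\pi\Delta$ and
$$\mathrm{WinGap}(\pi)=\sup_{\pi'}\ \mathbb E_\pi\,\mathbb E_{y'\sim\pi'(\cdot|x)}\big[\mathbb P^\star(y^\star\succ y'|x)-\mathbb P^\star(y\succ y'|x)\big].$$
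The first is the criterion of the main theorem of Chen et al. The second is their preference-based criterion, taken against the worst opponent instead of a fixed one. We have
$$\tfrac15\,\mathbb E_\pi\min(1,\Delta)\le\mathrm{WinGap}(\pi)\le\mathbb E_\pi\min(1,\Delta).\tag{1}$$
The upper bound holds because $\sigma$ is 1-Lipschitz with values in $[0,1]$. For the lower bound, take $y'=y^\star$ and use concavity of $\sigma$ on $[0,\infty)$.

**Online feedback.** In each round the learner sees a fresh prompt, chooses one pair $e=(y,y')$, and observes a label $o$, equal to 1 if $y$ wins and 0 otherwise.

**Notation.** For a prompt $x$, an estimate $\hat\theta$ and a pair $e=(y,y')$, put
$$v_e=\phi(x,y)-\phi(x,y'),\qquad u_e=u(y,y')=\langle\theta^\star,v_e\rangle,\qquad \hat u_e=\hat u(y,y')=\langle\hat\theta,v_e\rangle .$$
Let $P_\theta(o)$ be the probability of label $o$ on the pair in question under parameter $\theta$. We write $[t]=\max(t,-1)$, $h(t)=\min(t,t^2)$ for $t\ge0$, and $L=\log(2RN)$. The KL divergence between $\mathrm{Ber}(\sigma(a))$ and $\mathrm{Ber}(\sigma(b))$ is
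$$\mathrm{kl}(a,b)=\int_a^b(\sigma(t)-\sigma(a))\,dt.$$
The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

## 3 Ladder-based Exploration

We first explain where powers of $R$ come from. We then present the algorithms and their guarantees.

### 3.1 The cause of poly(R) scaling

A comparison measures a reward difference accurately only when that difference is $O(1)$. SE-POPO therefore raises the reward of its sampler by about one unit per interval. Crossing the reward range in this way takes about $R$ intervals, however efficient each one is.

A saturated comparison still reveals a sign, and signs can certify optimality. Fix a prompt and suppose we know that $r^\star(a_1)\ge\dots\ge r^\star(a_k)$. Suppose also that
$$\phi(y)-\phi(a_k)=\sum_{j<k}\alpha_j\big(\phi(a_j)-\phi(a_{j+1})\big),\qquad|\alpha_j|\le1 .$$
Then
$$r^\star(y)\le r^\star(a_k)+\sum_{j<k}\big(r^\star(a_j)-r^\star(a_{j+1})\big)=r^\star(a_1),$$
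whatever the sizes of the differences. If $y$ has no such representation, adding it to the chain substantially enlarges the volume spanned by the differences. After regularization, this can happen only $O(dL)$ times.

Inference from sorted chains is due to Kane et al. (2017), in active classification. We turn it into an exploration design whose error bound covers noisy and saturated comparisons together.

### 3.2 Algorithm Design

The ladder scans responses in decreasing order of estimated reward and compares each with a moving anchor. An extra feature coordinate records the predicted difference, clipped at $-1$.

> **Algorithm 1: Ladder$(x,\hat\theta)$**
>
> 1. Sort $\mathcal Y$ by decreasing $\langle\hat\theta,\phi(x,y)\rangle$, breaking ties by a fixed rule. Let $\hat y$ be the first response.
> 2. Set $a\leftarrow\hat y$, $\mathcal E\leftarrow\{(\hat y,\hat y)\}$ and $V\leftarrow I_{d+1}/(2R^2N)$.
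> 3. For each $y$ in order, let $e=(y,a)$ and $z_e=(v_e,[\hat u_e])\in\mathbb R^{d+1}$. If $\|z_e\|_{V^{-1}}>1$:
>    - add $e$ to $\mathcal E$ and set $V\leftarrow V+z_ez_e^\top$;
>    - if also $\hat u_e\le-1$, call $e$ a *rung* and set $a\leftarrow y$.
> 4. Return $\hat y$ and $\mathcal E$.

Every pair in $\mathcal E$ has $\hat u_e\le0$. The next lemma takes the place of the preference-to-reward reduction of Chen et al. It loses no factor of $R$ and needs no good sampler.

**Lemma 3.1 (Ladder reduction).** *The ladder has at most $m:=1+2(d+1)\log_2(20R^2N)$ pairs. Let*
$$\mathrm{Err}=\max_{y}\big|[u(y,\hat y)]-[\hat u(y,\hat y)]\big| .$$
*Then $\Delta(x,\hat y)\le\mathrm{Err}$, and*
$$\min(1,\mathrm{Err}^2)\le\frac CN+C\sum_{e\in\mathcal E}\big(\sigma(u_e)-\sigma(\hat u_e)\big)^2,\tag{2}$$
$$h(\mathrm{Err})\le\frac CN+C\sum_{e\in\mathcal E}\mathrm{kl}(\hat u_e,u_e).\tag{3}$$

The proof is in Appendix F. It remains to find an estimate that predicts its own ladder well. We use the mean of a log-concave distribution $\mu_t$ on $\Theta$. Let $\bar\theta_t$ and $\Sigma_t$ be the mean and covariance of $\mu_t$. Any $\hat\theta_t\in\Theta$ and $\hat\Sigma_t$ satisfying
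$$\|\hat\theta_t-\bar\theta_t\|_{\Sigma_t^{-1}}\le\frac1{20N},\qquad\Sigma_t\preceq\hat\Sigma_t\preceq4\Sigma_t\tag{4}$$
will serve.

> **Algorithm 2: LPO**
>
> Let $\mu_1$ be uniform on $\Theta$. For $t=1,\dots,N$:
>
> 1. Compute $\hat\theta_t,\hat\Sigma_t$ satisfying (4). Observe $x_t$, and let $\mathcal E$ be the ladder of $(x_t,\hat\theta_t)$.
> 2. Put $w_e=\max(1,\|v_e\|_{\hat\Sigma_t})$, $W=\sum_{e\in\mathcal E}w_e$ and $\lambda_e=1/(2000w_e)$.
> 3. Query $e\in\mathcal E$ with probability $q_e=\frac1{2|\mathcal E|}+\frac{w_e}{2W}$, and observe $o$.
> 4. Set $\mu_{t+1}\propto\mu_tF_t$, where
> $$F_t(\theta)=\Big(P_\theta(o)\,\exp\big\{\lambda_e\,(o-\sigma(\hat u_e))\,\langle\theta,v_e\rangle\big\}\Big)^{1/4}.$$
>
> Let $\hat y_t(x)$ be the greedy response under $\hat\theta_t$. Return $\bar\pi=\mathrm{Uniform}(\hat y_1,\dots,\hat y_N)$.

The first factor of $F_t$ is the likelihood. The second is a linear tilt, which makes the progress of an update grow with the size of the mistake. We use the tilt only for the worst-case bound on expected reward.

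After LPO, most prompts have a shortlist that contains $y^\star$ and on which no comparison saturates. SR-LPO refits the reward on these shortlists. A *volumetric spanner* of a set of vectors is a multiset of its members from which every member can be formed with a coefficient vector of Euclidean norm at most 1. One of size at most $12d$ always exists (Lemma B.5).

> **Algorithm 3: SR-LPO**
>
> 1. Run LPO for $N$ rounds. Define
> $$A_t(x)=\{y:\langle\hat\theta_t,\phi(x,y)-\phi(x,\hat y_t(x))\rangle\ge-\tfrac12\}.$$
> Let $\mathcal S_t(x)$ be a fixed volumetric spanner of $\{\phi(x,y)-\phi(x,\hat y_t(x)):y\in A_t(x)\}$ of size at most $12d$.
> 2. For $N$ more rounds, observe $x$, draw $t\in\{1,\dots,N\}$ uniformly, and query the pair corresponding to a uniform element of $\mathcal S_t(x)$.
> 3. Let $\tilde\theta\in\Theta$ maximize the log-likelihood of these $N$ labels to within 1.
> 4. Return the policy $\tilde\pi$ that draws $t$ uniformly and answers $\arg\max_{y\in A_t(x)}\langle\tilde\theta,\phi(x,y)\rangle$.

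### 3.3 Polynomial-time Implementation

The log-density of $\mu_t$ is explicit and concave, and it varies by at most $2RN$ over the ball $\Theta$. Such a density can be sampled to total variation error $\tau$ with $\mathrm{poly}(d,\log(RN/\tau))$ evaluations and arithmetic operations, by the rounding and sampling algorithms of Lovász and Vempala (2006, 2007).

Log-concave distributions have exponential tails (Lemma B.1). Hence, with $\mathrm{poly}(d,N,\log(1/\delta))$ samples per round, the empirical mean and twice the empirical covariance satisfy (4) in all rounds with probability $1-\delta$. On that event the run coincides with one that substitutes exact moments whenever (4) fails. Sampling therefore adds only $\delta$ to the failure probabilities below.

The remaining steps are sorting, linear algebra, spanner computation and one convex program. Both algorithms thus run in time $\mathrm{poly}(d,N,|\mathcal Y|,\log R,\log(1/\delta))$.

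### 3.4 Theoretical Guarantees

Assumptions 2.1 and 2.2 are in force, and $\delta\in(0,1)$. Put
$$\eta=\frac{C\,dL\,\big(dL+\log(1/\delta)\big)}{N}.$$
None of the results requires $N$ to exceed a threshold. We begin with the subroutine.

**Theorem 3.2.** *With probability at least $1-\delta$, the output of LPO satisfies*
$$\mathbb E_{\bar\pi}\min(1,\Delta^2)\le\eta,\tag{5}$$
$$\mathrm{SubOpt}(\bar\pi)\le\sqrt\eta+\frac{C\,(R+dL)\,dL\log(2/\delta)}N.\tag{6}$$
*In particular, for $\epsilon\le1$, it has $\mathrm{SubOpt}(\bar\pi)\le\epsilon$ after $\tilde O(d^2/\epsilon^2+dR/\epsilon)$ comparisons.*

**Corollary 3.3.** *Let $D(x)=\max_y\Delta(x,y)$ be the reward range at prompt $x$. On the event (5),*
$$\mathrm{SubOpt}(\bar\pi)\le\sqrt{\eta\,\big(1+\mathbb E\,D(x)^2\big)},\qquad \mathbb P_{\bar\pi}(\Delta\ge s)\le\frac{\eta}{\min(1,s^2)}\quad\text{for all }s>0 .$$

*Proof.* Apply Cauchy–Schwarz to $\Delta\le\max(1,D)\min(1,\Delta)$, and Markov's inequality to (5). ∎

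For example, suppose every incorrect answer is at least one reward unit below the correct ones. Then LPO errs with probability $\tilde O(d^2/N)$, however unevenly the incorrect answers are scored. Our main theorem removes even the logarithms of $R$ from the leading term.

**Theorem 3.4.** *SR-LPO uses $2N$ comparisons, and with probability at least $1-\delta$,*
$$\mathrm{WinGap}(\tilde\pi)\le C\sqrt{\frac{d\,\big(d\log(2N)+\log(1/\delta)\big)}N}+C\eta .$$
*For constant $\delta$ and $\epsilon\le1/2$, it therefore achieves $\mathrm{WinGap}(\tilde\pi)\le\epsilon$ with*
$$O\Big(\frac{d^2\log(d/\epsilon)}{\epsilon^2}+\frac{d^2\log^2(dR/\epsilon)}\epsilon\Big)\quad\text{comparisons.}$$

**Theorem 3.5.** *Let $d\ge2$ and $R\ge16$. For every learner that returns $\hat\pi$ after $N$ comparisons, each of the following holds on some instance:*
$$\mathbb E\,\mathrm{WinGap}(\hat\pi)\ge c\min\Big(1,\frac d{\sqrt N}+\frac{d\log R}N\Big),\qquad \mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\min\Big(1,\frac d{\sqrt N}+\frac{dR}N\Big).$$

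**Remark 3.6.** For all $R\le\exp(1/\sqrt\epsilon)$, the sample complexity in Theorem 3.4 is within a constant factor of its value at $R=1$. This cannot be deduced from any worst-case bound on expected reward or reward regret, because Theorem 3.5 forces those bounds to grow linearly in $R$.

Appendix H treats any finite class $\mathcal R$ of bounded eluder dimension. For finite linear classes it gives $\mathrm{SubOpt}\le\epsilon$ from $\tilde O\big(d\log|\mathcal R|\,(1/\epsilon^2+R/\epsilon)\big)$ comparisons. The bound of Chen et al. is therefore also improved when $\log|\mathcal R|$ is much smaller than $d$.

## 4 Limitation & Conclusion

Comparison ladders let online RLHF learn at the near-optimal rate with polylogarithmic dependence on the reward scale. Several questions remain.

- Our win-rate bounds differ by $\log(d/\epsilon)$ in the leading term. In the second term they leave a gap between $d\log R$ and $d^2\log^2R$.
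- We bound the quality of the returned policy. We do not bound the regret of the queried pairs or a KL-regularized objective.
- The running time is polynomial in $|\mathcal Y|$, although the sample complexity does not depend on it. For a language model, one can regard a sampled list of candidates as part of the prompt and compete with the best candidate in the list. We report no experiments.

## A Related Works

**Reward scale in RLHF and dueling bandits.** Xie et al. (2024) asked whether the exponential factor can be avoided. Chen et al. (2025) proposed improving the comparator so that comparisons stay informative. Our moving anchor serves a similar purpose within a single prompt. Faury et al. (2020) moved the exponential factor into a lower-order term for logistic bandits, and Di et al. (2025) did so for linear dueling bandits. Zhang et al. (2026) and Ben Yahmed et al. (2026) extended this to general classes, building on Bakhtiari et al. (2026). These dueling-bandit results control the regret of both queried actions, which we do not.

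**Learning with comparisons.** Kane et al. (2017) showed that sorted chains let one infer halfspace labels at a cost logarithmic in the inverse margin. Hopkins et al. (2020) treated noisy queries. This is the closest precursor of Lemma 3.1. Their learners make many queries on one pool of points, while ours receives one noisy bit per prompt.

**Estimation and design.** Reducing decisions to online prediction follows Foster and Rakhlin (2020) and Saha and Krishnamurthy (2022). Zhu et al. (2022) combine that approach with per-context spanners. Determinant doubling is the elliptical potential argument (Abbasi-Yadkori et al., 2011). Our estimator draws on tempered posteriors (T. Zhang, 2006), the volume argument for online logistic regression (Foster et al., 2018), and centroid methods (Bertsimas and Vempala, 2004). The $d/\sqrt N$ lower bound uses the standard hypercube construction; Li et al. (2024) give the corresponding regret bound.

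## B Supporting Lemmas

Lemmas B.1 and B.5 are quoted. The others are proved in Appendix G.

**Lemma B.1** (Lovász and Vempala, 2007, Section 5). *Marginals of log-concave distributions are log-concave. If a real log-concave variable $Z$ has mean 0 and variance 1, then its density is at most 1, $\mathbb P(Z\ge0)\ge\exp(-1)$, and $\mathbb P(|Z|>t)\le\exp(1-t)$.*

**Lemma B.2.** *If $|a|\le1$, then for every $b$,*
$$|\sigma(b)-\sigma(a)|\ge\min(1,|b-a|)/10,\qquad \mathrm{kl}(a,b)\ge h(|b-a|)/20.$$

**Lemma B.3 (One update).** *Fix a round of LPO, its prompt, and a pair $e$ in its ladder. Put $s_e=\|v_e\|_{\Sigma_t}$ and*
$$H_e=\mathbb E_{\theta\sim\mu_t}\sum_{o\in\{0,1\}}\Big(\sqrt{P_\theta(o)}-\sqrt{P_{\theta^\star}(o)}\Big)^2,\qquad I_e=\frac{H_e}8+\frac{\lambda_e}4\,\mathrm{kl}(\hat u_e,u_e).$$

*(a) $(\sigma(u_e)-\sigma(\hat u_e))^2\le20H_e$.*

*(b) If $s_e\ge10(1+|\hat u_e|)$, then $H_e\ge1/200$.*

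*(c) If $e$ is queried, then $\mathbb E_o\,\mathbb E_{\theta\sim\mu_t}\big(F_t(\theta)/F_t(\theta^\star)\big)\le\exp(1/N-I_e)$.*

**Lemma B.4.** *If $Y_1,\dots,Y_N\in[0,K]$ are adapted to $(\mathcal F_t)$, then with probability at least $1-\delta$,*
$$\sum_t\mathbb E(Y_t\mid\mathcal F_{t-1})\le2\sum_tY_t+2K\log(1/\delta).$$

**Lemma B.5** (Hazan and Karnin, 2016). *Every finite nonempty subset of $\mathbb R^d$ has a volumetric spanner of size at most $12d$, computable in polynomial time.*

**Lemma B.6 (Scale-free likelihood bound).** *Let $v_1,\dots,v_N$ be i.i.d., with independent labels $o_i\sim\mathrm{Ber}(\sigma(\langle\theta^\star,v_i\rangle))$. Suppose the log-likelihood of $\tilde\theta$ is at least that of $\theta^\star$ minus 1. With probability at least $1-\delta$,*
$$\mathbb E_v\big(\sigma(\langle\tilde\theta,v\rangle)-\sigma(\langle\theta^\star,v\rangle)\big)^2\le C\,\frac{d\log(2N)+\log(1/\delta)}N .$$

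## C Proof of Theorem 3.2

Let $I_t$ be the value of $I_e$ at the pair queried in round $t$. Let $\mathcal F_{t-1}$ contain everything that precedes the draw of $x_t$, including $\hat\theta_t$ and $\hat\Sigma_t$. Let $\mathrm{Err}_t(x)$ be the error in Lemma 3.1 for $(x,\hat\theta_t)$.

**Bounding the total progress.** Put $Z_t=\mathbb E_{\theta\sim\mu_t}F_t(\theta)/F_t(\theta^\star)$. The normalizing constants telescope:
$$\prod_{t\le N}Z_t=\mathbb E_{\theta\sim\mu_1}\prod_{t\le N}\frac{F_t(\theta)}{F_t(\theta^\star)} .$$
Each $\log F_t$ is 1-Lipschitz, since $\|v_e\|_2\le2$ and $\lambda_e\le1$. With $\alpha=1/(RN)$, the set $(1-\alpha)\theta^\star+\alpha\Theta\subseteq\Theta$ has $\mu_1$-measure $\alpha^d$ and lies within distance $2/N$ of $\theta^\star$. Hence $\prod_tZ_t\ge\exp(-2)(RN)^{-d}$.

By Lemma B.3(c), $\mathbb E\prod_tZ_t\exp(I_t-1/N)\le1$. Markov's inequality gives, with probability $1-\delta$,
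$$\sum_tI_t\le B:=d\log(RN)+3+\log(1/\delta).\tag{7}$$

**Bounding the clipped gap.** We have $H_e\le2$ and $q_e\ge1/(2m)$. By Lemma B.3(a), for every prompt,
$$\sum_eq_e\min(1,I_e)\ge\frac1{320m}\sum_e\big(\sigma(u_e)-\sigma(\hat u_e)\big)^2 .$$
Apply Lemma B.4 to $\min(1,I_t)$, and then use (7) and (2). Except on a further event of probability $\delta$,
$$\frac1N\sum_t\mathbb E_{x\sim\rho}\min\big(1,\mathrm{Err}_t(x)^2\big)\le\frac{Cm\,(B+\log(1/\delta))}N\le\eta .\tag{8}$$
Since $\Delta(x,\hat y_t(x))\le\mathrm{Err}_t(x)$, this proves (5).

**Bounding large gaps.** Fix $t$ and $x$, and put $J=\sum_eq_e\min(m,I_e)$. We claim that
$$h\big(\Delta(x,\hat y_t(x))\big)\le C/N+C(m+R)J.\tag{9}$$
The values $|\hat u_e|$ on the rungs telescope to at most $2R$, and all other pairs have $|\hat u_e|<1$. Thus $\sum_e(1+|\hat u_e|)\le2(m+R)$.

Call $e$ *wide* if $s_e\ge10(1+|\hat u_e|)$. By (4), a pair that is not wide has $w_e\le20(1+|\hat u_e|)$. Such pairs contribute at most $40(m+R)$ to $W$. There are three cases.

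1. If $W\ge80(m+R)$, the wide pairs have total probability at least $1/4$. Lemma B.3(b) gives $J\ge1/6400$, and (9) follows from $h(\Delta)\le2R$.
2. If some $I_e>m$, then $J\ge1/2$, and (9) follows in the same way.
3. Otherwise $W<80(m+R)$ and the truncation in $J$ has no effect. Then
$$J\ge\sum_e\frac{w_e}{2W}\cdot\frac{\mathrm{kl}(\hat u_e,u_e)}{8000\,w_e}\ge\frac c{m+R}\sum_e\mathrm{kl}(\hat u_e,u_e),$$
and (9) follows from (3).

**Finishing up.** Apply Lemma B.4 to $\min(m,I_t)$, and use (7) and (9). Except on a further event of probability $\delta$,
$$\mathbb E_{\bar\pi}h(\Delta)\le C(m+R)\big(B+m\log(1/\delta)\big)/N .$$
We have $\Delta\le\min(1,\Delta)+h(\Delta)$, and (5) gives $\mathbb E_{\bar\pi}\min(1,\Delta)\le\sqrt\eta$. Since $m\le CdL$, replacing $\delta$ by $\delta/3$ proves (6). ∎

## D Proof of Theorem 3.4

Condition on a run of LPO for which (8) holds. Call $(x,t)$ *good* if $\mathrm{Err}_t(x)\le1/4$. For $x\sim\rho$ and uniform $t$, this fails with probability at most $16\eta$.

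Fix a good $(x,t)$ and write $\hat y=\hat y_t(x)$. Since $u(y^\star,\hat y)\ge0$, we have $[\hat u(y^\star,\hat y)]\ge-1/4$, so $y^\star\in A_t(x)$. Every $y\in A_t(x)$ has $[u(y,\hat y)]\in[-3/4,1/4]$, and hence $|u(y,\hat y)|\le1$.

Let $\tilde y$ be the response of $\tilde\pi$ for this $(x,t)$, and put $g=\tilde\theta-\theta^\star$. The response $\tilde y$ is greedy for $\tilde\theta$ on a set containing $y^\star$. Together with the spanner property, this gives
$$\Delta(x,\tilde y)\le2\max_{y\in A_t(x)}|\langle g,v_{(y,\hat y)}\rangle|\le2\Big(\sum_{v\in\mathcal S_t(x)}\langle g,v\rangle^2\Big)^{1/2}.$$
Lemma B.2, with $a=\langle\theta^\star,v\rangle$, now yields
$$\min\big(1,\Delta(x,\tilde y)^2\big)\le400\sum_{v\in\mathcal S_t(x)}\big(\sigma(\langle\tilde\theta,v\rangle)-\sigma(\langle\theta^\star,v\rangle)\big)^2 .$$

The second-stage vectors are i.i.d., each obtained by drawing $(x,t)$ and then a uniform element of $\mathcal S_t(x)$. Let $\mathbb E_v$ refer to this distribution. Using $|\mathcal S_t(x)|\le12d$ and Cauchy–Schwarz,
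$$\mathbb E_{\tilde\pi}\min(1,\Delta)\le16\eta+\Big(4800\,d\;\mathbb E_v\big(\sigma(\langle\tilde\theta,v\rangle)-\sigma(\langle\theta^\star,v\rangle)\big)^2\Big)^{1/2}.$$
Lemma B.6, inequality (1) and a union bound complete the proof. ∎

## E Proof of Theorem 3.5

**The term $d/\sqrt N$.** Use one prompt, with $\mathcal Y=\{\pm1\}^d$ and $\phi(y)=y/\sqrt d$. Let $\theta^\star=\gamma\omega/\sqrt d$, where $\omega$ is uniform on $\{\pm1\}^d$ and $\gamma=\frac12\min(1,d/\sqrt N)$. Then
$$\Delta(y)=\frac{2\gamma}d\,|\{i:y_i\ne\omega_i\}|\le1.$$
Flipping one coordinate of $\omega$ changes each $u_e$ by at most $4\gamma/d$. Since $\mathrm{kl}(a,b)\le(a-b)^2/8$, the two transcript laws have KL divergence at most $2N\gamma^2/d^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Each coordinate of a response drawn from $\hat\pi$ is therefore wrong with probability at least $1/4$. Thus $\mathbb E\min(1,\Delta)=\mathbb E\Delta\ge\gamma/2$.

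**The terms involving $R$.** Let $\alpha\le1/4$. By volume comparison, a maximal $\alpha$-separated subset of the unit ball of $\mathbb R^{d-1}$ has $K\ge\alpha^{-(d-1)}\ge4$ points. Lift it to the upper unit hemisphere of $\mathbb R^d$, and call the resulting set $\mathcal Y$. Put $k=\frac12\log_2K$ and $p=\min(1,k/(2N))$.

One prompt has probability $p$ and features $\phi(y)=y$. The other prompt has zero features. Let $\theta^\star=R\omega$, with $\omega$ uniform on $\mathcal Y$. On the first prompt, every $y\ne\omega$ has $\Delta\ge R\alpha^2/2$.

By Markov's inequality, the first prompt occurs at most $k$ times with probability at least $1/2$. Condition on such a prompt sequence, on the learner's randomness, and on the labels at the second prompt. All of these are independent of $\omega$. At most $2^k$ output policies remain possible, so the probability of answering $\omega$ on the first prompt is at most $2^k/K\le1/2$. Hence
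$$\mathbb P\big(\Delta\ge R\alpha^2/2\big)\ge p/4 .$$

Taking $\alpha=R^{-1/2}$ gives $\mathbb E\min(1,\Delta)\ge c\min(1,d\log(R)/N)$. Taking $\alpha=1/4$ gives $\mathbb E\Delta\ge cR\min(1,d/N)$. For each criterion, choose the construction with the larger bound, and use (1) for the win rate. ∎

## F Proof of Lemma 3.1

**Size.** Put $\nu=1/(2R^2N)$. Suppose $n$ pairs are added, and let $\ell=n/(d+1)$. Each addition at least doubles $\det V$, and $\|z_e\|_2^2\le5$. Comparing determinant and trace,
$$2^\ell\le1+5\ell/\nu\le(5/\nu)(1+\ell)\le(10/\nu)\,2^{\ell/2}.$$
Thus $n\le2(d+1)\log_2(10/\nu)$, as claimed.

**Gap.** Since $\hat u(y^\star,\hat y)\le0\le u(y^\star,\hat y)=\Delta(x,\hat y)$, we have $\Delta(x,\hat y)\le\mathrm{Err}$.

**Propagating the errors.** Let $a_1=\hat y,a_2,\dots$ be the successive anchors. Define $b_e=\max(u_e+1,0)$ on rungs, and $b_e=|u_e-\hat u_e|$ on the other pairs. Write $u_j$ and $b_j$ for the values on the rung $(a_{j+1},a_j)$, with $b_1=0$ if there is no rung. Put
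$$G^2=\sum_{e\text{ not a rung}}b_e^2,\qquad S=\sum_{e\in\mathcal E}h(b_e).$$

Fix $y$. Let $a_k$ and $V$ be the anchor and the matrix just after $y$ is scanned. The vector $z=z_{(y,a_k)}$ satisfies $\|z\|_{V^{-1}}\le1$. Indeed, either $y$ was skipped, or $zz^\top$ was added to $V$, or $y=a_k$ and $z=0$.

At that moment the rungs in $V$ are exactly those with $j<k$. Every pair satisfies $\langle(\theta^\star,-1),z_e\rangle=u_e-[\hat u_e]$, and $\nu\|(\theta^\star,-1)\|_2^2\le1/N$. Cauchy–Schwarz gives
$$\big|u(y,a_k)-[\hat u(y,a_k)]\big|\le\|(\theta^\star,-1)\|_V\le N^{-1/2}+G+\sum_{j<k}|u_j+1|.\tag{10}$$
Now $u(y,a_1)=u(y,a_k)+\sum_{j<k}u_j$, and $u_j+|u_j+1|=2b_j-1$. Therefore
$$u(y,a_1)\le[\hat u(y,a_k)]+N^{-1/2}+G+\sum_{j<k}(2b_j-1).\tag{11}$$
This is the step in which the large reward differences cancel.

If $k=1$, then (10) bounds the error at $y$ by $N^{-1/2}+G$, because clipping is 1-Lipschitz and idempotent.

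If $k\ge2$, the sorted order gives $[\hat u(y,a_1)]=-1$ and $[\hat u(y,a_k)]\le0$. The error at $y$ is then $\max(u(y,a_1)+1,0)$. We bound it by (11), using $2b_j-1\le2h(b_j)$ for $j\ge2$. In both cases the error at $y$ is at most $N^{-1/2}+G+2b_1+2S$.

Separating the terms with $b_e\le1$ from those with $b_e>1$ shows that $(\sum_eb_e^2)^{1/2}\le\sqrt S+S$. Also $2G+2b_1\le3(\sum_eb_e^2)^{1/2}$. Hence
$$\mathrm{Err}\le N^{-1/2}+2G+2b_1+2S\le N^{-1/2}+3\sqrt S+5S.\tag{12}$$

**Passing to preferences.** The function $h$ is increasing and satisfies $h(3t)\le9h(t)$. So (12) gives $h(\mathrm{Err})\le9/N+81S$. Since $\min(1,h(t))=\min(1,t^2)$, it also gives
$$\min(1,\mathrm{Err}^2)\le9/N+81\sum_e\min(1,b_e^2).$$
To obtain (2) and (3), it remains to check that
$$\min(1,b_e)\le10\,|\sigma(u_e)-\sigma(\hat u_e)|,\qquad h(b_e)\le20\,\mathrm{kl}(\hat u_e,u_e).$$
For pairs that are not rungs, $|\hat u_e|<1$ and this is Lemma B.2. For a rung with $b_e>0$, we have $\hat u_e\le-1<u_e$. Raising $\hat u_e$ to $-1$ only decreases both right-hand sides, and Lemma B.2 then applies. ∎

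## G Proof of Auxiliary Lemmas

### G.1 Proof of Lemma B.2

The first inequality follows from monotonicity and the bound $\sigma'\ge1/10$ on $[-2,2]$. Integrating it gives
$$\mathrm{kl}(a,b)\ge\frac1{10}\int_0^{|b-a|}\min(1,t)\,dt\ge h(|b-a|)/20.\qquad∎$$

### G.2 Proof of Lemma B.3

Drop the subscripts. The case $v=0$ is trivial, so assume $s>0$. Under $\mu_t$, the variable $X=\langle\theta,v\rangle$ is log-concave with mean $\bar u$ and standard deviation $s$. By (4), $|\bar u-\hat u|\le s/(20N)$. Since $\exp(-1)-0.15>1/5$, Lemma B.1 gives
$$\mathbb P(X\ge\hat u+s/10)\ge\tfrac15,\qquad\mathbb P(X\le\hat u-s/10)\ge\tfrac15 .\tag{13}$$

Let $f=\sqrt\sigma$. This function is increasing, and $H\ge\mathbb E(f(X)-f(u))^2$. On one of the events in (13), $\hat u$ lies between $u$ and $X$. Hence
$$(f(\hat u)-f(u))^2\le5H.\tag{14}$$
This proves (a), because $|\sigma(\hat u)-\sigma(u)|\le2|f(\hat u)-f(u)|$.

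Similarly, on one of the events in (13), $|f(X)-f(u)|$ is at least half of $f(\hat u+s/10)-f(\hat u-s/10)$. Hence
$$\big(f(\hat u+s/10)-f(\hat u-s/10)\big)^2\le20H.\tag{15}$$
Under the hypothesis of (b), this difference is at least $f(1)-f(-1)>1/3$. This proves (b).

For (c), we first bound the second moment of $\xi=o-\sigma(\hat u)$. Recall that $\hat u\le0$, and note that $(\log f)'\ge1/4$ on $(-\infty,0]$. Thus
$$f(\hat u)-f(\hat u-s/10)\ge f(\hat u)\big(1-\exp(-s/40)\big)\ge f(\hat u)\min(1,s)/50 .$$
With (15), this gives $\min(1,s^2)\,\sigma(\hat u)\le50000H$. By (14),
$$\mathbb E\xi^2\le\sigma(u)+\sigma(\hat u)\le3\sigma(\hat u)+10H.$$
Therefore
$$\min(1,s^2)\,\mathbb E\xi^2\le2\cdot10^5H.\tag{16}$$

Apply Hölder's inequality with exponents $(2,4,4)$ to the joint expectation over $o$ and $\theta$. It gives $\mathbb E\big(F(\theta)/F(\theta^\star)\big)\le T_1^{1/2}T_2^{1/4}T_3^{1/4}$, where
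$$T_1=\mathbb E\sqrt{P_\theta(o)/P_{\theta^\star}(o)},\qquad T_2=\mathbb E\exp\big(\lambda\xi(X-\hat u)\big),\qquad T_3=\mathbb E\exp\big(-\lambda\xi(u-\hat u)\big).$$

*First factor.* We have $T_1=1-H/2\le\exp(-H/2)$.

*Second factor.* For $Z=(X-\bar u)/s$, Lemma B.1 gives $\mathbb E|Z|^k\le3\,k!$. Hence $\mathbb E\exp(aZ)\le1+6a^2$ for $|a|\le1/2$. Since $\lambda s\le\min(1,s)/2000$ and $|\xi|\le1$, inequality (16) yields
$$T_2\le\exp(1/N)\big(1+6\lambda^2s^2\,\mathbb E\xi^2\big)\le\exp(1/N+H/2).$$

*Third factor.* Let $\psi(t)=\log(1+\exp t)$. This function is convex, with $\psi'=\sigma$. Since $\lambda\in[0,1]$,
$$\begin{aligned}\log T_3&=\psi\big((1-\lambda)u+\lambda\hat u\big)-\psi(u)+\lambda\sigma(\hat u)(u-\hat u)\\&\le-\lambda\big(\psi(u)-\psi(\hat u)-\sigma(\hat u)(u-\hat u)\big)=-\lambda\,\mathrm{kl}(\hat u,u).\end{aligned}$$

Multiplying the three bounds proves (c). ∎

### G.3 Proof of Lemma B.4

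Since $\exp(-y)\le1-y/2$ on $[0,1]$, the variable $\exp\big(K^{-1}\sum_t(\frac12\mathbb E(Y_t|\mathcal F_{t-1})-Y_t)\big)$ has expectation at most 1. Apply Markov's inequality. ∎

### G.4 Proof of Lemma B.6

Fix at most $2N$ vectors $v_i$. The conditions $\sigma(\langle\theta,v_i\rangle)\ge j/N$, for $1\le j<N$, define at most $2N^2$ halfspaces in $\theta$. These partition $\mathbb R^d$ into at most $K=(2N^2+1)^d$ cells. Within a cell, each predicted probability varies by at most $1/N$.

Condition on $v_1,\dots,v_N$, and let $P_i$ be the true law of $o_i$. For each cell choose a representative $\theta$, and put
$$Q_i(o)=P_\theta(o\mid v_i)+1/N,\qquad \Gamma_i=\sum_o\big(\sqrt{Q_i(o)}-\sqrt{P_i(o)}\big)^2.$$
Then $\mathbb E\sqrt{Q_i(o_i)/P_i(o_i)}=1+1/N-\Gamma_i/2$. By Markov's inequality and a union bound, with probability $1-\delta$ every cell satisfies
$$\frac12\sum_i\log\frac{Q_i(o_i)}{P_i(o_i)}\le1-\frac12\sum_i\Gamma_i+\log\frac K\delta .$$
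In the cell containing $\tilde\theta$ we have $Q_i\ge P_{\tilde\theta}(\cdot\mid v_i)$, so the left side is at least $-1/2$. Hence $\sum_i\Gamma_i\le3+2\log(K/\delta)$.

Moreover, $(Q_i(1)-P_i(1))^2\le6\Gamma_i$ and $|Q_i(1)-P_{\tilde\theta}(1\mid v_i)|\le2/N$. The empirical mean squared error of $\tilde\theta$ is therefore at most $C\log(3K/\delta)/N$.

We transfer this to the population using Theorem 11.2 of Györfi et al. (2002). For a class of functions bounded by 1 in absolute value, it states that
$$\mathbb P\big(\exists f:\|f\|-2\|f\|_N>\varepsilon\big)\le3\,\mathbb E\,\mathcal N\big(\sqrt2\,\varepsilon/24\big)\exp(-N\varepsilon^2/288).$$
Here $\|\cdot\|$ and $\|\cdot\|_N$ are the population and empirical $L_2$ norms, and $\mathcal N$ is the empirical $L_2$ covering number on $2N$ points.

Apply this to the functions $\sigma(\langle\theta,\cdot\rangle)-\sigma(\langle\theta^\star,\cdot\rangle)$ with $\varepsilon^2=288\log(3K/\delta)/N$. The covering radius is at least $1/N$, so $\mathcal N\le K$. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

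## H Generalization beyond Linear Rewards

Replace Assumption 2.2 by $r^\star\in\mathcal R$, where $\mathcal R$ is a finite class of rewards with $|r|\le R$. For a prompt $x$, let $\mathcal D_x$ be the class of functions $(y,y')\mapsto r(x,y)-r(x,y')$ with $r\in\mathcal R$.

Let $d_E$ be the largest eluder dimension of any $\mathcal D_x$ at scale $1/(2\sqrt N)$ (Russo and Van Roy, 2013). This is the greatest length of a sequence of pairs $e_i$ for which some $\alpha\ge1/(2\sqrt N)$ has the following property: for every $i$, there are $f,f'\in\mathcal D_x$ with
$$\sum_{j<i}(f-f')^2(e_j)\le\alpha^2<(f-f')^2(e_i).$$
For subclasses of the linear class, Russo and Van Roy show that $d_E=O(dL)$.

**Theorem H.1.** *There is an algorithm using $N$ comparisons whose output $\bar\pi$ satisfies, with probability at least $1-\delta$,*
$$\mathbb E_{\bar\pi}\min(1,\Delta^2)\le\eta':=\frac{C(1+d_E)\,L\log(2|\mathcal R|/\delta)}N .$$
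*Consequently $\mathrm{WinGap}(\bar\pi)\le\sqrt{\eta'}$ and $\mathrm{SubOpt}(\bar\pi)\le\sqrt{\eta'}+2R\eta'$.*

*Proof.* **Prediction.** Weight each $r\in\mathcal R$ by $\exp(-\ell_r/2)$, where $\ell_r$ is the cumulative squared loss of its predicted probabilities. Define $\sigma(\hat u_e)$ as the weighted average prediction on the pair $e$. The function $\hat u$ is antisymmetric, but it need not come from a reward.

The squared loss on $[0,1]$ is $\frac12$-exp-concave, so this forecaster has regret at most $2\log|\mathcal R|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Put $\zeta_t=\sigma(\hat u_{e_t})-\sigma(u_{e_t})$. Then
$$\sum_t\zeta_t^2\le2\log|\mathcal R|+2\sum_t\zeta_t\big(o_t-\sigma(u_{e_t})\big).$$
By Hoeffding's lemma and Markov's inequality, the last sum is at most $\frac18\sum_t\zeta_t^2+\log(1/\delta)$ with probability $1-\delta$. On that event,
$$\sum_t\zeta_t^2\le3\log(|\mathcal R|/\delta).\tag{17}$$

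For each prompt we now construct a response $\hat y$ and a nonempty set $\mathcal E$ of $O((1+d_E)L)$ pairs such that
$$\min\big(1,\Delta(x,\hat y)^2\big)\le\frac CN+C\sum_{e\in\mathcal E}\big(\sigma(u_e)-\sigma(\hat u_e)\big)^2.\tag{18}$$

**Intransitive predictions.** Write $y\gg y'$ if $\hat u(y,y')\ge1$. Suppose $y_1\gg y_2\gg y_3$ but not $y_1\gg y_3$. True differences add, so at least one of $u(y_1,y_2)\le2/3$, $u(y_2,y_3)\le2/3$ and $u(y_1,y_3)\ge4/3$ holds. One of the three predicted probabilities is therefore wrong by at least $1/20$. These three pairs satisfy (18) with any $\hat y$.

**Transitive predictions.** Otherwise $\gg$ is a strict partial order. Start with $U=\mathcal Y$, a maximal element $a_1$ of $U$, and $\mathcal E=\{(a_1,a_1)\}$. Call a pair $e'$ *covered* if every $f\in\mathcal D_x$ satisfies
$$\big(f(e')-[\hat u_{e'}]\big)^2\le\frac1N+\sum_{e\in\mathcal E}\big(f(e)-[\hat u_e]\big)^2.$$
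Stage $k$ has three steps.

1. Go through the $y\in U$ with $\hat u(y,a_k)>-1$, adding $(y,a_k)$ to $\mathcal E$ whenever it is not covered.
2. Delete from $U$ every $y$ for which $(y,a_k)$ is covered. This includes $a_k$.
3. Stop if $U$ is empty. Otherwise choose a maximal element $a_{k+1}$ of $U$ and add the rung $(a_{k+1},a_k)$.

Finally, let $\hat y$ maximize $\hat u(\cdot,a_1)$.

Rungs have $\hat u_e\le-1$, and by maximality all other pairs in $\mathcal E$ have $|\hat u_e|<1$. Define $b_e$, $G$ and $S$ as in Appendix F. By the definition of covering, the outer inequality of (10) holds for every $y$ deleted in stage $k$, and hence so does (11).

The response $\hat y$ has $\hat u(\hat y,a_1)\ge0$, so it is deleted in stage 1. Thus
$$u(\hat y,a_1)\ge\hat u(\hat y,a_1)-N^{-1/2}-G.$$
Apply (11) to $y^\star$. If $k=1$, use $[\hat u(y^\star,a_1)]\le\hat u(\hat y,a_1)$. If $k\ge2$, use $[\hat u(y^\star,a_k)]<1$ and $\hat u(\hat y,a_1)\ge0$. Either way,
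$$\Delta(x,\hat y)\le2N^{-1/2}+2G+2b_1+2S .$$
The argument of Appendix F from (12) onward now gives (18).

**Size.** Each added pair $e_i$ was uncovered when it was added. Writing $c_i=[\hat u_{e_i}]$, there is a witness $f_i\in\mathcal D_x$ with
$$\alpha_i^2:=(f_i(e_i)-c_i)^2>\frac1N+\sum_{j<i}(f_i(e_j)-c_j)^2 .$$
Since $N^{-1/2}<\alpha_i\le2R+1$, the indices fall into $O(L)$ groups of the form $\alpha<\alpha_i\le2\alpha$, with $\alpha\ge N^{-1/2}$.

Colour each group in order with 36 colours. Give index $i$ the colour whose earlier members contribute least to its sum. That contribution is at most $4\alpha^2/36=(\alpha/3)^2$.

Fix a colour class, and let $f$ be the witness of its last member. For every other member $i$, the triangle inequality gives
$$\Big(\sum_{j<i}(f_i-f)^2(e_j)\Big)^{1/2}\le\frac{2\alpha}3<|f_i(e_i)-f(e_i)|,$$
where the sum runs over the class. The class therefore has at most $d_E+1$ members, and $|\mathcal E|=O((1+d_E)L)$.

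**Finishing up.** In each round, query a uniform pair of $\mathcal E$. Return the uniform mixture of the $N$ rules $x\mapsto\hat y$. Applying Lemma B.4 to $\zeta_t^2$, together with (17) and (18), proves the first claim. The other two follow from (1) and the inequality $\Delta\le\min(1,\Delta)+2R\min(1,\Delta^2)$. ∎
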